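# Pathwise Adjoint Learning with State-Dependent Jump Intensities: A Curse of Dimensionality and Sharp Variance Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Pontryagin learning estimates the adjoint of a control problem from labels obtained by backpropagation through simulated trajectories. We determine the cost of these labels when the jump intensity depends on the state. The state is a Brownian motion in $\mathbb R^n$, $n\ge2$, with standard Gaussian jumps at a smooth, bounded, uniformly positive rate. We assume that this rate and the smooth bounded terminal reward each have $n+2$ nondegenerate local extrema in general position. For every simulator and differentiation rule with a positive weak order, the average of $M$ labels then has mean absolute error at least $cM^{-1/n}$, as long as $M$ is below a fixed but arbitrary power of the number $N$ of time steps. The exponent $1/n$ is optimal. For the Euler scheme we also optimize over all rules that are unbiased at each step. The logarithm of the smallest second moment has order $(\log N)^{2/3}$ for $n=2$, $(N\log N)^{1/4}$ for $n=3$ and $(N/\log N)^{(n-2)/4}$ for $4\le n\le6$. For $n\ge7$ it is asymptotic to $\frac{n-6}{2}N\log N$. Likelihood-ratio labels have bounded variance in the same model.

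## 1. Introduction

Simulation-based methods for stochastic control are attractive because the Monte Carlo error usually decays at a rate that does not depend on the state dimension. Many of them differentiate the realized reward along simulated paths, either to optimize a policy directly (Han and E, 2016) or to estimate the adjoint process of the maximum principle (Jeon et al., 2026; Domingo-Enrich and Han, 2026).

Dupret and Cheridito (2026) develop the second approach for jump-diffusions. They compute adjoint labels by backpropagation through time (BPTT) with frozen controls, regress the labels on the state, and prove that the projected adjoint converges as the time step vanishes. Their jump intensity is deterministic, and their assumptions keep the second moment of the labels bounded. They name state-dependent intensities as a direction for future work.

Naive pathwise differentiation misses the effect of a varying intensity, and its validity is known to depend on how the process is simulated (Heidelberger et al., 1988; Glasserman, 1991). There are two natural repairs. One can smooth the decision to jump (Jang et al., 2017; Maddison et al., 2017). Alternatively, since an Euler step has a smooth positive density, one can obtain an exactly unbiased derivative from any solution of a transport equation (Jankowiak and Obermeyer, 2018; Jankowiak and Karaletsos, 2019). The closest negative results that we know are those of Burger et al. (2026), who show that the variance of one relaxed estimator can grow exponentially along a Gillespie trajectory, and of Suh et al. (2022), who show that rare events carrying part of the mean force a large variance. Neither optimizes over simulators or differentiation rules.

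In this paper, we carry out that optimization for a Brownian motion with Gaussian jumps. Our two main lower bounds assume that the intensity and the reward each have $n+2$ nondegenerate local extrema in general position. The matching upper bounds do not need this assumption.

First, no scheme with a positive weak order avoids the curse of dimensionality. On polynomially fine grids, averaging BPTT labels to mean absolute error $\varepsilon$ requires $c\varepsilon^{-n}$ trajectories, and $\varepsilon^{-n-o(1)}$ suffice (Theorem 3.2). Second, we find the optimal growth of the logarithm of the second moment among unbiased rules for the Euler scheme. It changes form at dimensions two and six (Theorem 3.3). Third, without any assumption on extrema, a nonzero intensity gradient at the initial state already rules out Jacobians with bounded second moment when $n\ge2$ (Proposition 3.4).

The mechanism is geometric. A pathwise derivative can raise the jump rate only by moving probability continuously from "no jump" to jumps of order one. This flux must pass through small jumps, which are rare in high dimension. Treating the origin as a reservoir of jump mass is familiar from optimal transport of Lévy measures (Kolokoltsov, 2011; Guillen et al., 2019), and the one-step duality that we use is standard (Ambrosio et al., 2008). The new difficulty is dynamic: a rule can direct the flux along the level sets of the intensity, where it does not affect the next step. We show that later jumps bring this hidden sensitivity back, and we compute the best trade-off.

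## 2. Preliminaries

Let the horizon be $T=1$ and fix $x_0\in\mathbb R^n$. Write $g_t$ for the density of $\mathcal N(0,tI)$, and set $g=g_1$ and $G\phi=g*\phi$. Let $\|\phi\|_k$ be the sum of the supremum norms of the derivatives of $\phi$ of order at most $k$. Throughout, the intensity $\lambda$ and the terminal reward $F$ belong to $C_b^\infty(\mathbb R^n)$, and $\inf\lambda>0$. We consider the jump-diffusion with generator

$$\mathcal L\phi=\tfrac12\Delta\phi+\lambda\,(G\phi-\phi).$$

Its semigroup $P_t$ is a bounded perturbation of the heat semigroup. Hence, for $t\le1$,

$$\|P_t\phi\|_k\le C_k\|\phi\|_k,\qquad \|P_t\phi-\phi-t\mathcal L\phi\|_1\le Ct^2\|\phi\|_5. \tag{2.1}$$

The quantity to be learned is $p_0=\nabla P_1F(x_0)$. It is the initial adjoint of an optimally controlled process. Indeed, add a controlled drift $a$ and the running reward $-a\cdot\nabla P_{1-t}F(x)-|a|^2/2$. Then $P_{1-t}F$ solves the HJB equation with maximizer $a=0$, and at this control the running reward contributes nothing to the labels.

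Let $h=1/N$. The Euler step from $x$ is $x+Y$, where

$$Y=\Delta W+\sum_{l=1}^{K}Z_l,\qquad \Delta W\sim g_h,\quad K\sim\mathrm{Poisson}(h\lambda(x)),\quad Z_l\sim g,$$

and these variables are independent. With $\ell=\lambda(x)$, the density of $Y$ satisfies

$$\mu_\ell=\sum_{k\ge0}\pi_k\,g_{h+k},\qquad \pi_k=e^{-h\ell}\frac{(h\ell)^k}{k!},\qquad \partial_\ell\mu_\ell=h(G\mu_\ell-\mu_\ell). \tag{2.2}$$

The transition operator $Q\phi(x)=\mathbb E\phi(x+Y)$ preserves $C_b^\infty$, and (2.2) gives

$$\|Q\phi\|_1\le(1+Ch)\|\phi\|_1,\qquad \|Q\phi-\phi-h\mathcal L\phi\|_1\le Ch^2\|\phi\|_5. \tag{2.3}$$

We put $L=\log N$, $\rho=\sqrt{hL}$ and $\rho_*=\sqrt{n+4}\,\rho$. For large $N$, we have $\mathbb E|Y|^2\le Ch$, $\mathbb P(|Y|\le\rho_*)\to1$ uniformly in $x$, and

$$\mu_\ell\ge c\,(g_h+hg_{1+h}),\qquad g_h(y)\le h^2\ \text{ and }\ \mu_\ell(y)\le Ch\quad\text{for }|y|\ge\rho_*. \tag{2.4}$$

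The constants $c,C>0$ may depend on $n,\lambda,F,x_0$ and on other fixed parameters, but never on $N$. We fix a smooth nonincreasing function $\eta$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

**Assumption 2.1.** Each of $\lambda$ and $F$ has $n+2$ nondegenerate local extrema, any $n+1$ of which are affinely independent.

Any lattice-periodic function with a nondegenerate local extremum has such points: translate the extremum by the lattice vectors with coordinates $(l,l^2,\dots,l^n)$. An example is

$$F(x)=\frac1n\sum_{k=1}^n\cos x_k,\qquad \lambda=2+F.$$

Up to an additive constant, this $F$ is the terminal reward of the Allen–Cahn benchmark in Section 5.4 of Dupret and Cheridito (2026).

## 3. Methodology

A *scheme* consists, for each large $N$, of a filtration $(\mathcal F_i)_{i=0}^N$, adapted states $X_i$ and adapted integrable matrices $J_i$, with $X_0=x_0$ and $J_0=I$. Its label is

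$$\widehat p=J_N^\top\nabla F(X_N).$$

For BPTT, $J_{i+1}=D_iJ_i$, where $D_i$ is the Jacobian assigned to step $i$. For a unit vector $e$, we write

$$w_i=J_ie,\qquad s_i=\nabla\lambda(X_i)\cdot w_i.$$

Expectations $\mathbb E_i$ are taken under regular conditional laws given $\mathcal F_i$. The relations below are required to hold almost surely, simultaneously for all $e$ and all $\phi\in C_b^\infty$.

**Definition 3.1.** A scheme is *consistent* if there are $\delta\in(0,1]$, $k_0\ge5$ and $C$ such that, for all $i<j$ and $t=(j-i)h$,

$$|\mathbb E_i\phi(X_{i+1})-P_h\phi(X_i)|\le Ch^{1+\delta}\|\phi\|_{k_0}, \tag{3.1}$$

$$\big|\mathbb E_i[\nabla\phi(X_j)\cdot w_j]-\nabla P_t\phi(X_i)\cdot w_i\big|\le Ct\,h^{\delta}\|\phi\|_{k_0}|w_i|. \tag{3.2}$$

It is an *unbiased Euler scheme* if $X$ is an $(\mathcal F_i)$-Markov chain with kernel $Q$ and

$$\mathbb E_i[\nabla\phi(X_{i+1})\cdot w_{i+1}]=\nabla Q\phi(X_i)\cdot w_i. \tag{3.3}$$

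Thus consistency asks for some positive weak order, for values and for labels, on smooth rewards. Condition (3.3) holds for automatic differentiation through any sampler of $Q$ for which derivative and expectation commute. It also allows custom gradients and extra randomization.

Unbiased Euler schemes are consistent with $\delta=1$, with constants independent of the scheme. Indeed, the expectation in (3.2) equals $\nabla Q^{j-i}\phi(X_i)\cdot w_i$, and we can telescope $Q^{j-i}-P_t$ using (2.1) and (2.3).

Relaxations are covered too. With $U_i$ uniform on $(0,1)$, consider automatic differentiation through

$$X_{i+1}=X_i+\Delta W_i+\eta\Big(1+h^{-\delta}\Big(\frac{U_i}{h\lambda(X_i)}-1\Big)\Big)Z_i.$$

The transition operator maps $\phi$ to

$$g_h*\phi+h\lambda\,(g_{1+h}-g_h)*\phi+h^{1+\delta}\lambda\int_0^1(g_{h+\eta(1+u)^2}-g_h)*\phi\,du.$$

It satisfies (2.3) with $h^{1+\delta}$ in place of $h^2$, so the same argument gives consistency.

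Since $X_0$ is deterministic, unrestricted least-squares regression at time zero returns the average $\bar p_M$ of $M$ independent labels. Our first result identifies its rate of convergence.

**Theorem 3.2 (Sample complexity).** Let $n\ge2$.

(i) Suppose Assumption 2.1 holds. For every consistent scheme and every $b>0$, there is $c>0$ such that, for all large $N$,

$$\mathbb E|\bar p_M-p_0|\ge c\,M^{-1/n},\qquad 1\le M\le N^b.$$

Moreover, $\mathbb E|\widehat p|^q$ grows faster than every power of $N$ whenever $q>n/(n-1)$.

(ii) For all $\lambda$ and $F$, the radial scheme of Section 4 is an unbiased Euler scheme with $\sup_N\mathbb E|J_N|^q<\infty$ for $1<q<n/(n-1)$. For every $\gamma<1/n$, it satisfies

$$\mathbb E|\bar p_M-p_0|\le C_\gamma(M^{-\gamma}+N^{-1}).$$

The proof is given in Appendix 6.2. If $N\ge\varepsilon^{-a}$ for some fixed $a>0$, then (i) with $b=n/a$ shows that an error $\varepsilon$ requires $M\ge c\varepsilon^{-n}$. By (ii), $N\asymp\varepsilon^{-1}$ and $M=\varepsilon^{-n-o(1)}$ suffice.

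We next turn to the second moment, which determines the size of the regression loss. Let $\mathcal V_N$ be the infimum of $\mathbb E|\widehat p|^2$ over all unbiased Euler schemes with $N$ steps, and define

$$\Gamma=\begin{cases}(\log N)^{2/3},& n=2,\\ (N\log N)^{1/4},& n=3,\\ (N/\log N)^{(n-2)/4},& n\ge4.\end{cases}$$

**Theorem 3.3 (Minimal second moment).** Suppose Assumption 2.1 holds. If $2\le n\le6$, then for large $N$,

$$\exp(c\,\Gamma)\le\mathcal V_N\le\exp(C\,\Gamma).$$

If $n\ge7$, then

$$\lim_{N\to\infty}\frac{\log\mathcal V_N}{N\log N}=\frac{n-6}{2}.$$

The upper bounds are attained by the anisotropic scheme of Section 4, which does not depend on $F$. They hold without Assumption 2.1.

See Appendices 6.4–6.6 for the proof. Since $\mathbb E\widehat p$ is bounded, the variance has the same asymptotics. The last result applies to general intensities.

**Proposition 3.4.** Let $n\ge2$ and $\nabla\lambda(x_0)\ne0$. Every consistent scheme satisfies $\mathbb E|J_N|^{n/(n-1)}\ge c\log N$ for large $N$. For $n=1$, the radial scheme satisfies $\sup_N\mathbb E|J_N|^2<\infty$.

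The proof is in Appendix 6.3.

## 4. Numerical method

We now construct the two schemes. When studying one step, we condition on $\mathcal F_i$, drop the index and mark the next values by a prime. Thus $x=X_i$, $X'=x+Y$ and $v=w'-w$. By (2.2), condition (3.3) is equivalent to the transport identity

$$\mathbb E[\nabla\phi(X')\cdot v]=h\,s\;\mathbb E[(G\phi-\phi)(X')]. \tag{4.1}$$

We say that an integrable vector field $\mathbf j$ *carries* a probability measure $f_0$ to $f_1$ if $\int\nabla\psi\cdot\mathbf j\,dy=\int\psi\,d(f_1-f_0)$ for all $\psi\in C_b^\infty$. For radial measures with finite first moments, polar coordinates give the solution

$$\mathbf j(y)=\frac{y}{|S^{n-1}|\,|y|^n}\,(f_0-f_1)\big(B(0,|y|)\big). \tag{4.2}$$

We will use the Gaussian tail bound

$$\mathbb P(|Z|>|y|)\le C|y|^{n-1}g(y),\qquad |y|\ge1. \tag{4.3}$$

**The radial scheme.** Let $\mathbf j_0$ be the field (4.2) that carries the point mass at zero to $g$. Put $u_0=\mathbf j_0/g$ and

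$$D=I+\frac1{\lambda(x)}\sum_{l=1}^Ku_0(Z_l)\,\nabla\lambda(x)^\top.$$

Since $k\pi_k=h\ell\,\pi_{k-1}$, the left side of (4.1) equals $hs\,\mathbb E\int\nabla\phi(X'+z)\cdot\mathbf j_0(z)\,dz$. This is the right side, so the scheme is unbiased.

**The anisotropic scheme.** If $\nabla\lambda(x)=0$, put $D=I$. Otherwise, choose orthonormal coordinates with first axis along $\nabla\lambda(x)$. Let $\epsilon=L^{-1/3}$ for $n=2$ and $\epsilon=0$ for $n\ge3$. For $t\in[0,1]$, define

$$a_1(t)=\rho+(1-\rho)\big(\epsilon t+(1-\epsilon)t^2\big),\qquad a_2(t)=\dots=a_n(t)=a(t)=\rho+(1-\rho)t.$$

Let $\beta_t$ be the uniform density on the centered ellipsoid with these semi-axes. Then $\beta_0$ and $\beta_1$ are uniform on the balls of radii $\rho$ and $1$. In between, the ellipsoid is flattened in the direction in which the intensity varies.

*Step 1: Creating the first jump.* Let $\mathbf j^{\rm in}$ and $\mathbf j^{\rm out}$ be the radial fields carrying $g_h$ to $\beta_0$ and $\beta_1$ to $g_{1+h}$. The field with coordinates

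$$\mathbf j^{\rm ell}_k(y)=\int_0^1\frac{\dot a_k(t)}{a_k(t)}\,y_k\,\beta_t(y)\,dt$$

carries $\beta_0$ to $\beta_1$, as one sees by differentiating $\int\psi\beta_t$ in $t$.

*Step 2: Creating further jumps.* By the heat equation, $\mathbf j^{(k)}(y)=\int_{h+k}^{h+k+1}\frac{y}{2t}g_t(y)\,dt$ carries $g_{h+k}$ to $g_{h+k+1}$.

*Step 3: The Jacobian.* Set

$$u=\frac h{\mu_\ell}\Big(\pi_0(\mathbf j^{\rm in}+\mathbf j^{\rm ell}+\mathbf j^{\rm out})+\sum_{k\ge1}\pi_k\,\mathbf j^{(k)}\Big),\qquad D=I+u(Y)\nabla\lambda(x)^\top. \tag{4.4}$$

The field in parentheses carries $\mu_\ell$ to $G\mu_\ell$, so (4.1) holds.

**Remark 1.** Both schemes are custom-gradient rules. Using the stop-gradient operator, the second is implemented as $X'=x+\mathrm{sg}[Y]+\mathrm{sg}[u(Y)]\,(\lambda(x)-\mathrm{sg}[\lambda(x)])$. We do not claim that (4.4) is the derivative of one globally defined sampler. The lower bounds cover both kinds of rule.

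**Remark 2.** The obstruction comes from using only derivatives of the reward. The classical likelihood-ratio label (Glynn, 1990),

$$\nabla F(X_N)+F(X_N)\sum_{i=0}^{N-1}\frac{\nabla\lambda(X_i)}{\lambda(X_i)}\big(K_i-h\lambda(X_i)\big),$$

has mean $\nabla Q^NF(x_0)$. The sum is a martingale, so the second moment of this label is at most $2\sup|\nabla F|^2+2\sup F^2\cdot\sup(|\nabla\lambda|^2/\lambda)$ for every $N$.

**Remark 3.** Our bounds concern moments and plain averages, and they are driven by rare events. They do not cover robust post-processing of the final labels, regression that shares information across times, or estimators that branch into auxiliary paths (Arya et al., 2022).

## 5. Conclusion

With a deterministic intensity, BPTT labels have bounded variance under the assumptions of Dupret and Cheridito (2026). With a state-dependent intensity in dimension $n\ge2$, no choice of simulator or differentiation rule with a positive weak order preserves this property in our model. Under Assumption 2.1, the sample-complexity exponent of averaging is exactly $n$, and the best unbiased Euler rule has the growth given in Theorem 3.3.

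An extension of deep Pontryagin learning to such intensities therefore needs a further ingredient, such as the likelihood-ratio term of Remark 2. We leave open the optimal rates for intensities that violate Assumption 2.1 and the sharp constants in dimensions two to six.

## 6. Appendix

Throughout, $N$ is sufficiently large.

### 6.1. Auxiliary results

Under Assumption 2.1, let $\mathcal K_0$ be a closed ball containing $x_0$ and the unit balls around the chosen extrema of $\lambda$ and $F$. Let $\mathcal K$ be its closed $1$-neighborhood.

Fix $H\in\{\lambda,F\}$, with chosen extrema $y_1,\dots,y_{n+2}$. Take $d\le1/2$ so small that these points are $4d$-separated and that, on $B(y_l,d)$, we have $|H(y)-H(y_l)|\asymp|y-y_l|^2$ and $|\nabla H(y)|\asymp|y-y_l|$. For small $r$, define

$$\phi_{l,r}=1_{B(y_l,d)}\;\eta\big(|H-H(y_l)|/r^2\big).$$

This function is smooth, equals $1$ on $B(y_l,cr)$ and vanishes outside $B(y_l,Cr)$. Moreover,

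$$\nabla\phi_{l,r}=\theta_{l,r}\nabla H,\qquad|\theta_{l,r}|\le Cr^{-2}\,1_{\{cr\le|y-y_l|\le Cr\}}. \tag{6.1}$$

The first lemma says that the rates of jumping towards the extrema detect every direction.

**Lemma 6.1.** For all small $r$, all $x\in\mathcal K$ and all $w\in\mathbb R^n$, there is an $l$ such that $\phi_{l,r}$ vanishes on $B(x,d)$ and

$$|w\cdot\nabla(\lambda G\phi_{l,r})(x)|\ge cr^n|w|.$$

*Proof.* At least $n+1$ indices satisfy $|x-y_l|\ge2d$. We consider only these. Differentiating the Gaussian kernel gives

$$\frac{\nabla(\lambda G\phi_{l,r})(x)}{\int\phi_{l,r}}=g(y_l-x)\,\xi_l+O(r),\qquad \xi_l=\nabla\lambda(x)+\lambda(x)(y_l-x).$$

The differences $\xi_l-\xi_{l'}=\lambda(x)(y_l-y_{l'})$ span $\mathbb R^n$, so $\max_l|w\cdot\xi_l|\ge c|w|$. Finally, $g(y_l-x)\ge c$ on $\mathcal K$ and $\int\phi_{l,r}\ge cr^n$. ∎

**Lemma 6.2.** Under Assumption 2.1, every consistent scheme satisfies, for $H\in\{\lambda,F\}$ and $i<j$,

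$$\mathbb E_i\big[1_{\mathcal K_0}(X_j)\,|\nabla H(X_j)\cdot w_j|\big]\ge c\,(j-i)h\,|w_i|\qquad\text{on }\{X_i\in\mathcal K\}.$$

*Proof.* Fix a small $r$ and take $\phi=\phi_{l,r}$ from Lemma 6.1 for $(X_i,w_i)$. Near $X_i$ we have $\phi=0$ and $\mathcal L\phi=\lambda G\phi$. With $t=(j-i)h$, (2.1) and (3.2) give

$$|\mathbb E_i[\nabla\phi(X_j)\cdot w_j]|\ge t\,(c-Ct-Ch^\delta)|w_i|.$$

By (6.1), the claim follows for $t$ below some constant $t_0>0$. For larger $t$, split the interval into at most $3/t_0$ grid intervals with lengths in $[t_0/3,t_0]$. Then iterate, using $|w|\ge c|\nabla H\cdot w|$. ∎

The next two lemmas do not use Assumption 2.1. For a consistent scheme, put

$$\kappa=\frac{\delta}{n+k_0+2},\qquad A_j=\{r\le|X_{j+1}-X_j|\le2r\}.$$

**Lemma 6.3.** There is $r_0\in(0,1/2]$ such that, for $h^\kappa\le r\le r_0$,

$$\mathbb P_j(A_j)\le Chr^n,\qquad \mathbb E_j[1_{A_j}|w_{j+1}|]\ge c\,hr\,|s_j|.$$

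*Proof.* Write $(x,w,s)=(X_j,w_j,s_j)$, and note that $h^\delta r^{-k_0}\le r^{n+2}$.

For the first bound, dominate the indicator of the annulus by a smooth $\phi\le 1$ supported in $\{r/2\le|y-x|\le3r\}$, with $\|\phi\|_{k_0}\le Cr^{-k_0}$. By (2.1) and (3.1),

$$\mathbb P_j(A_j)\le h\lambda(x)G\phi(x)+Ch^{1+\delta}r^{-k_0}\le Chr^n.$$

For the second, assume $s\ne0$. Fix a nonzero smooth function $\zeta\ge0$ supported in $[1,2]$, and set

$$\phi(x+y)=-\operatorname{sgn}(s)\,\eta(|y|/r)+\zeta(|y|/r)\,\frac{w\cdot y}{|w|\,r}.$$

Since $\phi$ is constant near $x$,

$$w\cdot\nabla\mathcal L\phi(x)=s\,(G\phi-\phi)(x)+\lambda(x)\int\phi(x+y)\,(w\cdot y)\,g(y)\,dy.$$

Only the even part of $\phi$ contributes to the first term, and only the odd part to the second. For small $r$, the sum is therefore at least $|s|/2+cr^{n+1}|w|$. By (2.1) and (3.2),

$$\mathbb E_j[\nabla\phi(X_{j+1})\cdot w_{j+1}]\ge h\big(|s|/2+cr^{n+1}|w|-Cr^{n+2}|w|\big)\ge h|s|/2.$$

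The claim follows because $|\nabla\phi(X_{j+1})|\le Cr^{-1}1_{A_j}$. ∎

**Lemma 6.4.** Let $h^\kappa\le r\le r_0$, $i\le i_1<i_2\le N$ and $A=\bigcup_{i_1\le j<i_2}A_j$. Let $\mathcal B$ be a Borel set and $\xi\ge0$ a random variable such that, for $i_1\le j\le i_2$,

$$\mathbb E_j\xi\ge c_1|w_j|\qquad\text{on }\{\operatorname{dist}(X_j,\mathcal B)\le1\}.$$

Then $\mathbb P_i(A)\le Cr^n$ and

$$\mathbb E_i[1_A\xi]\ge c\,c_1\,rh\sum_{j=i_1}^{i_2-1}\mathbb E_i[1_{\mathcal B}(X_j)|s_j|].$$

*Proof.* The first claim is a union bound. Let $\sigma$ be the first $j\in[i_1,i_2)$ for which $A_j$ occurs, with $\sigma=\infty$ if there is none. For each $j$ in this range, the event $\{\sigma<j\}$ belongs to $\mathcal F_j$ and is contained in $A$. Hence

$$\mathbb E_i[1_A\xi]\ge c\,c_1\,\mathbb E_i[1_{\{\sigma<j\}}1_{\mathcal B}(X_j)|s_j|].$$

On the other hand, decomposing according to $\sigma$ and using Lemma 6.3,

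$$\mathbb E_i[1_A\xi]\ge c_1\sum_j\mathbb E_i[1_{\{\sigma\ge j\}}1_{\mathcal B}(X_j)1_{A_j}|w_{j+1}|]\ge c\,c_1\,rh\sum_j\mathbb E_i[1_{\{\sigma\ge j\}}1_{\mathcal B}(X_j)|s_j|].$$

Multiply the first inequality by $rh$, sum over $j$, and add the second. Since $rh(i_2-i_1)\le1$, the result follows. ∎

### 6.2. Proof of Theorem 3.2

**Step 1: Rare events.** Fix an integer $m>b/(n\kappa)$ and divide the grid into $m+1$ blocks of almost equal length. Consider one of the first $m$ blocks, with endpoints $i<i'$. Apply Lemma 6.4 to its middle third, with $\mathcal B=\mathcal K_0$ and $\xi=1_{\mathcal K_0}(X_{i'})|w_{i'}|$.

Lemma 6.2 with $H=\lambda$ verifies the hypothesis on $\xi$ and also bounds the resulting sum from below. We obtain an $\mathcal F_{i'}$-measurable event $A'$ with $\mathbb P_i(A')\le C_0r^n$ and

$$\mathbb E_i[1_{A'}1_{\mathcal K_0}(X_{i'})|w_{i'}|]\ge c\,r\,1_{\mathcal K_0}(X_i)|w_i|.$$

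Let $A$ be the intersection of these $m$ events. Condition successively, and use Lemma 6.2 with $H=F$ on the last block. This gives

$$\mathbb P(A)\le(C_0r^n)^m,\qquad \mathbb E[1_A|\widehat p|]\ge c\,r^m.$$

For $N^{-b}\le u\le u_*$, with $u_*$ a small constant, choose $r$ such that $(C_0r^n)^m=u$. By the choice of $m$, we have $h^\kappa\le r\le r_0$. Thus each such $u$ has an event $A$ with

$$\mathbb P(A)\le u,\qquad\mathbb E[1_A|\widehat p|]\ge c\,u^{1/n}. \tag{6.2}$$

**Step 2: Moments and averages.** Hölder's inequality and (6.2) give $\|\widehat p\|_{L^q}\ge c\,u^{1/n+1/q-1}$. The exponent is negative for $q>n/(n-1)$. Taking $u=N^{-b}$ with $b$ arbitrary proves the claim about moments.

Let $\xi_1,\dots,\xi_M$ and $\xi_1',\dots,\xi_M'$ be independent labels. Then

$$2M\,\mathbb E|\bar p_M-p_0|\ge\mathbb E\Big|\sum_k(\xi_k-\xi_k')\Big|\ge\mathbb E\max_k|\xi_k-\xi_k'|\ge\mathbb E\max_k|\xi_k|-|\mathbb E\widehat p|.$$

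The second inequality holds because the differences are independent and symmetric. The third is Jensen's inequality.

Take $u=1/M$ in (6.2), and restrict to the event that $A$ occurs for exactly one of the $M$ trajectories. This gives

$$\mathbb E\max_k|\xi_k|\ge M(1-1/M)^{M-1}\,\mathbb E[1_A|\widehat p|]\ge cM^{1-1/n}.$$

By (3.2), $|\mathbb E\widehat p|\le C$. Hence (i) holds for $M$ above a constant. It extends to smaller $M$ because $\mathbb E|\bar p_M-p_0|$ is nonincreasing in $M$, again by Jensen's inequality.

**Step 3: The radial scheme.** By (4.2) and (4.3), $|u_0(z)|\le C(1+|z|^{1-n})$. Therefore $\mathbb E|u_0(Z)|^q<\infty$ when $q(n-1)<n$. For such $q\in(1,2]$, we get $\mathbb E|v|^q\le Ch|w|^q$, while $\mathbb Ev=0$ by symmetry. The elementary inequality

$$|w+v|^q\le|w|^q+q|w|^{q-2}w\cdot v+C_q|v|^q$$

gives $\mathbb E|w'|^q\le(1+Ch)|w|^q$. Hence $\sup_N\mathbb E|J_N|^q<\infty$.

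Applied to partial sums of centered labels, the same inequality gives the von Bahr–Esseen bound $\mathbb E|\bar p_M-\mathbb E\widehat p|^q\le CM^{1-q}$. The bias is $O(h)$ by (3.2). Choosing $q$ close to $n/(n-1)$ proves (ii). ∎

### 6.3. Proof of Proposition 3.4

The claim for $n=1$ is Step 3 above with $q=2$. Let $n\ge2$ and $e=\nabla\lambda(x_0)/|\nabla\lambda(x_0)|$.

By (2.1) and (3.2) with $\phi=\lambda$, there is $t_0\in(0,1)$ such that $\mathbb Es_j\ge|\nabla\lambda(x_0)|/2$ for $jh\le t_0$. With $\phi(y)=\sin(w_j\cdot(y-X_j)/|w_j|)$, the same estimates give $\mathbb E_j|w_{j'}|\ge|w_j|/2$ for $0\le(j'-j)h\le t_0$, after decreasing $t_0$. Iterating yields $\mathbb E_j|w_N|\ge c|w_j|$ for all $j$.

Apply Lemma 6.4 with $\mathcal B=\mathbb R^n$, $\xi=|w_N|$, $i=i_1=0$ and $i_2=\lfloor t_0N\rfloor$. It gives (6.2) for $|w_N|$ and $N^{-\kappa}\le u\le u_*$. The decreasing rearrangement $\xi^*$ of $\xi$ therefore satisfies $\int_0^u\xi^*\ge cu^{1/n}$ in this range. For $q=n/(n-1)$, Hardy's inequality gives

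$$\mathbb E\xi^q\ge c\int_0^1\Big(\frac1u\int_0^u\xi^*\Big)^qdu\ge c\int_{N^{-\kappa}}^{u_*}\frac{du}{u}\ge c\log N.\qquad∎$$

### 6.4. Proof of the upper bounds in Theorem 3.3

Note that $\Gamma^2$ equals $L^{4/3}$ for $n=2$, $L/\rho$ for $n=3$, and $\rho^{2-n}$ for $n\ge4$.

**Step 1: The radial pieces.** We show that each piece $\mathbf j$ in (4.4) other than $\mathbf j^{\rm ell}$ satisfies

$$h^2\int(1+|y|^2)\frac{|\mathbf j|^2}{\mu_\ell}\,dy\le Ch.$$

We use (2.4), (4.2) and (4.3).

- We have $|\mathbf j^{\rm out}|\le Cg_{1+h}$ and $\mu_\ell\ge chg_{1+h}$, which gives $O(h)$.
- For $|y|>\rho$, we have $|\mathbf j^{\rm in}|\le C\sqrt h\,g_h$, which gives $O(h^3)$. For $|y|\le\rho$, we have $|\mathbf j^{\rm in}|\le C\rho h^{-n/2}$ and $\mu_\ell\ge ch^{(1-n)/2}$, which gives $O(h^{5/2}L^{1+n/2})$.
- For $k\ge1$, we have $|\mathbf j^{(k)}|\le C|y|g_{h+k+1}/k$ and $h\pi_k=(k+1)\pi_{k+1}/\ell$. Hence $h\sum_{k\ge1}\pi_k|\mathbf j^{(k)}|\le C|y|\sum_{k\ge2}\pi_kg_{h+k}$. The last sum is at most $\mu_\ell$, so this piece gives $O(h^2)$.

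**Step 2: The ellipsoids.** The field $\mathbf j^{\rm ell}$ is supported in the unit ball, where $\mu_\ell\ge ch$. With Step 1, this gives

$$\mathbb E|u(Y)|^2\le Ch(1+\mathcal R),\qquad\mathbb E\big[u_1(Y)^2+|Y|^2|u(Y)|^2\big]\le Ch(1+\mathcal S), \tag{6.3}$$

where $\mathcal R=\int|\mathbf j^{\rm ell}|^2$ and $\mathcal S=\int\big((\mathbf j_1^{\rm ell})^2+|y|^2|\mathbf j^{\rm ell}|^2\big)$.

For $t'\le t$, we have $\int y_k^2\beta_{t'}\beta_t\le Ca_k(t')^2/(a_1(t)a(t)^{n-1})$. Expanding the square and integrating first in $t'$ gives

$$\int(\mathbf j_k^{\rm ell})^2\,dy\le C\int_0^1\frac{\dot a_k\,(a_k-\rho)}{a_1a^{n-1}}\,dt.$$

A weight $|y|^2$ on the left adds a factor $a^2$ on the right. The numerator is at most $a$ for $k\ge2$ and at most $C(\epsilon^2+a^2)a$ for $k=1$. Therefore

$$\mathcal R\le C\int_0^1\frac{dt}{a_1a^{n-2}},\qquad\mathcal S\le C\int_0^1\frac{\epsilon^2+a^2}{a_1a^{n-2}}\,dt.$$

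Now use $a\asymp\rho+t$ and $a_1\asymp\rho+\epsilon t+t^2$, which imply $a^2\le Ca_1$.

- For $n=2$, we get $\mathcal R\le CL/\epsilon$ and $\mathcal S\le C(\epsilon L+1)$.
- For $n=3$, we get $\mathcal R\le CL/\rho$ and $\mathcal S\le CL$.
- For $n\ge4$, we get $\mathcal R\le C\rho^{2-n}$ and $\mathcal S\le C\rho^{-1}\int_0^1a^{4-n}dt$. The last bound is $O(\rho^{-1})$ for $n=4$, $O(L/\rho)$ for $n=5$ and $O(\rho^{4-n})$ for $n\ge6$.

Thus $\mathcal R\le C\Gamma^2$ for all $n\ge2$, and $\mathcal S\le C\Gamma$ for $n\le6$.

**Step 3: Iteration.** The field $u$ is odd, so $\mathbb E|w'|^2=|w|^2+s^2\,\mathbb E|u(Y)|^2$. By (3.3) with $\phi=\lambda$, we have $|\mathbb Es'-s|\le Ch|w|$. Also,

$$|s'-s|\le C|Y||w|+C|s|\big(|u_1(Y)|+|Y||u(Y)|\big).$$

With (6.3), this gives $\mathbb Es'^2\le s^2+Ch|w|^2+Ch(1+\mathcal S)s^2$. Hence $U=|w|^2+\Gamma s^2$ satisfies $\mathbb EU'\le(1+Ch(\Gamma+\mathcal S))U$, and

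$$\mathbb E|J_N|^2\le C\Gamma\,\big(1+Ch(\Gamma+\mathcal S)\big)^N.$$

For $n\le6$, this is at most $e^{C\Gamma}$. For $n\ge7$, we have $\Gamma+\mathcal S\le C\rho^{4-n}$ and $h\rho^{4-n}=N^{(n-6)/2+o(1)}$. ∎

### 6.5. Proof of the lower bound in Theorem 3.3 for $2\le n\le6$

Take $H=\lambda$, fix a small $r$ in Lemma 6.1, and let $\Lambda=(\phi_{1,r},\dots,\phi_{n+2,r})$. By (6.1), its Jacobian is $\nabla\Lambda=\theta\,\nabla\lambda^\top$, where $\theta$ is bounded and vector-valued. Moreover, $|\nabla\lambda|\ge c$ wherever $\theta\ne0$. Choose a smooth $\chi$ with $1_{\mathcal K_0}\le\chi\le1_{\mathcal K}$, and put

$$z=\nabla\Lambda(x)w=\theta(x)s,\qquad U=\chi(x)^2|w|^2+\Gamma|z|^2.$$

We claim that every unbiased Euler scheme satisfies

$$\mathbb EU'\ge(1+ch\Gamma)\,U. \tag{6.4}$$

We may assume $x\in\mathcal K$, since otherwise $U=0$. We may also assume $\mathbb EU'<\infty$.

**Step 1: Jumps reveal hidden sensitivity.** By (3.3) and (2.3), $|\mathbb Ez'-z|\le Ch|w|$. For the index $l$ of Lemma 6.1, the same relations give $|\mathbb Ez_l'|\ge ch|w|$. For this index, $z_l=0$, and $z'_l=0$ unless $|Y|\ge d$. The latter event has probability $O(h)$, so the Cauchy–Schwarz inequality yields

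$$\mathbb E|z'-z|^2\ge ch|w|^2.$$

Since $z'-z=\nabla\Lambda(X')v+O(|Y||w|)$, it follows that $\mathbb E|\nabla\Lambda(X')v|^2\le C\,\mathbb E|z'-z|^2$. Expand $|z'|^2$ around $z$ and absorb the term $Ch|z||w|$ by Young's inequality. We obtain

$$\mathbb E|z'|^2\ge(1-Ch)|z|^2+ch|w|^2+c\,\mathbb E|\nabla\Lambda(X')v|^2. \tag{6.5}$$

**Step 2: Localization.** Apply (4.1) to $\phi(y)=\chi(y)^2\,w\cdot(y-x)$. This gives

$$\big|\mathbb E[\chi(X')^2\,w\cdot v]\big|\le Ch|w|^2+C|w|\,\mathbb E[\chi(X')|v||Y|]\le Ch|w|^2+\tfrac14\mathbb E[\chi(X')^2|v|^2].$$

Since $\mathbb E\chi(X')^2=\chi(x)^2+O(h)$, we deduce

$$\mathbb E[\chi(X')^2|w'|^2]\ge\chi(x)^2|w|^2-Ch|w|^2+\tfrac12\mathbb E[\chi(X')^2|v|^2]. \tag{6.6}$$

**Step 3: A capacity estimate.** We show that

$$\mathcal E:=\mathbb E\big[\chi(X')^2|v|^2+\Gamma|\nabla\Lambda(X')v|^2\big]\ge ch\,\Gamma^2|z|^2. \tag{6.7}$$

Assume $\theta=\theta(x)\ne0$, as otherwise $z=0$. Take the first axis along $\nabla\lambda(x)$, and put $\omega^2=1+\Gamma|\theta|^2$. On the event $\{|Y|\le C\Gamma^{-1/2}\}$, we have $\chi(X')=1$ and $|\nabla\Lambda(X')-\nabla\Lambda(x)|\le C\Gamma^{-1/2}$. On this event, therefore,

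$$\omega^2v_1^2+|v_\perp|^2\le C\big(|v|^2+\Gamma|\nabla\Lambda(X')v|^2\big).$$

Let $\Phi$ be smooth, with $0\le\Phi\le1$, equal to $1$ on $B(0,\rho_*)$ and supported in $B(0,C\Gamma^{-1/2})$. For $\phi=\Phi(\cdot-x)$, the right side of (4.1) is $-hs(1+o(1))$. By the Cauchy–Schwarz inequality and (2.4),

$$\tfrac14h^2s^2\le C\,\mathcal E\,h\operatorname{Cap}(\Phi),\qquad\operatorname{Cap}(\Phi):=\int\big(\omega^{-2}(\partial_1\Phi)^2+|\nabla_\perp\Phi|^2\big)\,dy.$$

Since $|z|=|\theta||s|$, it suffices to find $\Phi$ with $\operatorname{Cap}(\Phi)\le C\Gamma^{-2}|\theta|^{-2}$.

*Case $4\le n\le6$, or $n=3$ and $|\theta|^2\le1/L$.* Take $\Phi(y)=\eta(|y|/\rho_*)$. Its support is admissible because $\Gamma\le\rho^{-2}$. Moreover, $\operatorname{Cap}(\Phi)\le C\rho^{n-2}$, as required.

*Case $n=3$ and $|\theta|^2>1/L$.* Here $\omega^2\ge N^{1/5}$. Take

$$\Phi(y)=\eta(|y_1|/\rho_*)\;\eta\big(1+20L^{-1}\log(|y_\perp|/\rho_*)\big).$$

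Its support has radius $O(N^{1/20}\rho)=o(\Gamma^{-1/2})$, and

$$\operatorname{Cap}(\Phi)\le C\big(\omega^{-2}N^{1/10}\rho+\rho/L\big)\le C\rho/L=C\Gamma^{-2}.$$

*Case $n=2$.* With $\tilde y=(\omega y_1,y_2)$, take $\Phi(y)=\eta(3+5L^{-1}\log|\tilde y|)$. It equals $1$ for $|\tilde y|\le h^{2/5}$ and vanishes for $|\tilde y|\ge h^{1/5}$, so it is admissible. Changing variables gives $\operatorname{Cap}(\Phi)\le C/(\omega L)$. Finally,

$$\omega L\ge\Gamma^{1/2}|\theta|\,\Gamma^{3/2}\ge c\,\Gamma^2|\theta|^2.$$

This proves (6.7).

**Step 4: Conclusion.** Add $\Gamma$ times (6.5) to (6.6), and use (6.7):

$$\mathbb EU'\ge U+h(c\Gamma-C)|w|^2+h(c\Gamma^2-C\Gamma)|z|^2.$$

Since $\Gamma\to\infty$, this proves (6.4). We have $U_0\ge1$ and $h\Gamma\le1$. Hence $\mathbb EU_i\ge e^{c\Gamma}$ at $i=\lfloor N/2\rfloor$. Also, $U\le C\Gamma\,1_{\mathcal K}(x)|w|^2$. Lemma 6.2 with $H=F$ and Jensen's inequality now give

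$$\mathbb E|\widehat p|^2\ge c\,\mathbb E[1_{\mathcal K}(X_i)|w_i|^2]\ge c\,\Gamma^{-1}e^{c\Gamma}.$$

All constants are independent of the scheme, so $\mathcal V_N\ge e^{c\Gamma}$ after decreasing $c$. ∎

### 6.6. Proof of the lower bound in Theorem 3.3 for $n\ge7$

Here the dominant paths stay very close to the extrema $y_l$ of $\lambda$. We use the functions $\phi_{l,r}$ with $H=\lambda$ and $r\asymp\rho$. Let

$$\Omega_k=\bigcup_lB(y_l,R_k\rho),$$

where the constants $R_1<R_2<\dots$ are chosen below.

Suppose that $\phi=\phi_{l,R\rho}$ is supported in $\Omega_k$ and that its factor $\theta_{l,R\rho}$ vanishes on $B(x,\rho_*)$. By (2.4), $X'$ falls in the support of this factor with probability $O(h\rho^n)$. Hence (3.3), (6.1) and the Cauchy–Schwarz inequality give

$$\mathbb E[1_{\Omega_k}(X')\,s'^2]\ge c_R\,h^{-1}\rho^{4-n}\,|w\cdot\nabla Q\phi(x)|^2. \tag{6.8}$$

**Step 1: Entering a small ball.** Let $x\in\mathcal K$, and take $\phi=\phi_{l,\rho}$ from Lemma 6.1. Choose $R_1$ so that all the $\phi_{l,\rho}$ are supported in $\Omega_1$.

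For $|y|\ge d$, (2.2) shows that $\mu_\ell(y)-h\ell g(y)$ and its first derivatives in $(y,\ell)$ are $O(h^2)$. Therefore

$$\nabla Q\phi(x)=h\nabla(\lambda G\phi)(x)+O(h^2\rho^n).$$

Lemma 6.1 and (6.8) yield

$$\mathbb E[1_{\Omega_1}(X')\,s'^2]\ge c\,h\rho^{n+4}|w|^2. \tag{6.9}$$

**Step 2: Growth inside the balls.** Let $x\in B(y_l,R_k\rho)$. Choose $R$, depending on $R_k$, so that $\phi=\phi_{l,R\rho}$ equals $1$ on $B(y_l,R_k\rho+\rho_*)$ and $\theta_{l,R\rho}$ vanishes there. Then choose $R_{k+1}$ so that $\phi$ is supported in $\Omega_{k+1}$. By (2.2),

$$w\cdot\nabla Q\phi(x)=hs\,\mathbb E[(G\phi-\phi)(X')]+w\cdot\int\nabla\phi(x+y)\,\mu_\ell(y)\,dy.$$

The first term is $-hs(1+o(1))$. In the integral, the component $\pi_0g_h$ of $\mu_\ell$ contributes $O(h^2\rho^{n-1})$ by (2.4). The remaining components have total gradient $O(h)$, so integration by parts bounds their contribution by $O(h\rho^n)$. Thus

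$$|w\cdot\nabla Q\phi(x)|\ge h\big(|s|/2-C_k\rho^n|w|\big).$$

If $C_k\rho^n|w|\le|s|/4$, we apply (6.8). Otherwise, we apply (6.9) and use $\Omega_1\subset\Omega_{k+1}$. In both cases,

$$\mathbb E[1_{\Omega_{k+1}}(X')\,s'^2]\ge c_k\,h\rho^{4-n}s^2\qquad\text{for }x\in\Omega_k. \tag{6.10}$$

**Step 3: Iteration.** Fix $m\ge1$. Apply (6.9) once and (6.10) $m-1$ times. Since $\Omega_m\subset\mathcal K$ and $|w|\ge c|s|$, we obtain

$$\mathbb E_i[1_{\mathcal K}(X_{i+m})|w_{i+m}|^2]\ge c_m\,\rho^{2n}(h\rho^{4-n})^m\,1_{\mathcal K}(X_i)|w_i|^2.$$

Iterate this over $\lfloor(N-1)/m\rfloor$ blocks. On the remaining steps, Lemma 6.2 with $H=F$ and Jensen's inequality lose at most a factor $ch^2$. Since $\rho^{2n}=N^{-n+o(1)}$ and $h\rho^{4-n}=N^{(n-6)/2+o(1)}$, we conclude that

$$\liminf_{N\to\infty}\frac{\log\mathcal V_N}{N\log N}\ge\frac{n-6}{2}-\frac nm.$$

Letting $m\to\infty$ completes the proof. ∎
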